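# The Density Threshold for Nearest Codeword Problems of Higher Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1\le d<k$. We consider the Nearest Codeword problem for polynomials over GF[2] of degree at most $d$, without constant term, evaluated at vectors of weight $k$. Assuming P $\ne$ NP, we prove that the instances in which every coefficient occurs in at least a fixed fraction $\delta>0$ of its possible equations have a polynomial time approximation scheme (PTAS) if and only if $\delta>1-2^{1-d}$. For homogeneous polynomials and $k=d+1$, which is the nearest coboundary problem, the threshold is $1-1/d$.

## 1 Introduction

In the Nearest Codeword problem MIN-E$k$-LIN2 we are given linear equations mod 2 with $k$ variables each, and we must violate as few of them as possible. Equivalently, we are given some vectors of Hamming weight $k$, each labelled by a bit, and we look for the linear form that best fits the labels. Replacing linear forms by polynomials of degree at most $d$ without constant term gives a problem that we call MIN-E$k$-POLY$_d$. It is the Nearest Codeword problem for a punctured Reed–Muller code. It is again a system of linear equations, whose unknowns are the coefficients of the polynomial. We call an instance *$\delta$-dense* if every unknown occurs in at least a fraction $\delta$ of the left-hand sides that could contain it.

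General instances of MIN-E3-LIN2 are NP-hard to approximate within $n^{\Omega(1)/\log\log n}$ [KST97], [DKRS03]. Bazgan, Fernandez de la Vega and Karpinski [BFK02] showed that any positive density removes this hardness and gives a PTAS. Their result was extended to every arity in [BFK03]. Karpinski and Schudy [KS09] gave a linear time scheme for all dense fragile constraint satisfaction problems, and recent work treats non-fragile constraints on complete instances [ALS25], [CFLL26]. These results need a constant fraction of all tuples of unknowns to be constrained. They do not apply for $d\ge2$, where only a vanishing fraction of the tuples can occur in an equation.

We determine how far the theorem of [BFK02] extends in the degree. The answer is a sharp threshold, independent of $k$:
$$\delta_d=1-2^{1-d}.$$

- For fixed $k>d\ge2$ and $\gamma>0$, the problem is NP-hard to approximate within $n^{\Omega(1)/\log\log n}$ on $(\delta_d+n^{-\gamma})$-dense instances, where $n$ is the length of the vectors (Theorem 1).
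- For fixed $k>d\ge1$ and $\delta>\delta_d$, the $\delta$-dense instances have a deterministic PTAS (Theorem 2).

The theorem of [BFK02] is the case $d=1$, $k=3$, where the threshold is 0. Unless P = NP, the linear case is the only one in which every positive density suffices. Quadratic polynomials need density above $1/2$, and cubic ones above $3/4$.

The number $2^{1-d}$ is the relative distance of the Reed–Muller code of order $d-1$. The order drops by one because the obstruction comes from polynomials divisible by a single variable. Below the threshold, an instance can leave one such polynomial undetected for each of many variables, and an arbitrary linear system can be written on these free bits.

We also treat homogeneous polynomials with $k=d+1$. This is the problem of finding a nearest coboundary in a $d$-dimensional simplicial complex, and its threshold is $1-1/d$ (Theorem 3). For $d=2$ its instances are instances of MIN-E3-LIN2 with $N$ unknowns and only $O(N^{3/2})$ equations.

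Our scheme keeps the division of [BFK02] into an algorithm A for large optima and an algorithm B for small ones, and it uses exhaustive sampling as in [AKK95]. Algorithm A applies the class-by-class greedy method of [GGR98] recursively. Constant-size samples were known to estimate the value of related hypergraph problems [KM15]. Algorithm B is a local search. Its moves, and the use of heavy subsets in Lemma 8, are modelled on local correction in cosystolic expanders [KKL16], [EK16], [DD23]. Those arguments lose constant factors, and we need an almost exact version. The distance and testability of polynomials on the full set of vectors of a given weight are studied in [ABSS25], [ABSSW26]. We make no attempt to control the exponent of the running time, which depends on $k,d,\delta$ and the accuracy.

Section 2 contains the definitions and Section 3 the lower bound. Section 4 describes the scheme, Section 5 analyses it, and Section 6 deals with coboundaries.

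## 2 Preliminaries

**Approximability.** A PTAS finds, for each fixed $\varepsilon>0$ and in polynomial time, a solution of value at most $(1+\varepsilon)\mathrm{opt}$.

**Polynomials.** The integers $1\le d<k$ are fixed, and $V$ is a set of $n$ *points*. For $\sigma\subseteq V$ put $X_\sigma=\prod_{v\in\sigma}X_v$. We identify this monomial with $\sigma$. Unless stated otherwise, a *polynomial* is a sum $P=\sum_{1\le|\sigma|\le d}x_\sigma X_\sigma$ over GF[2]. Its value at a set $\tau$ is $P(\tau)=\sum_{\sigma\subseteq\tau}x_\sigma$.

**MIN-E$k$-POLY$_d$**

**Input:** A set of equations $P(\tau)=b$, where $\tau$ is a $k$-subset of $V$ and $b\in\{0,1\}$.

**Output:** A polynomial $P$ minimizing the number $\mathrm{val}(P)$ of violated equations.

Both right-hand sides may occur with the same $\tau$. In any case each $\tau$ contributes 0 or 1 to $\mathrm{val}(P)$.

**Density.** Let $H$ be the family of sets $\tau$ occurring in the input. The instance, or $H$, is *$\delta$-dense* if every $d$-set lies in at least $\delta\binom{n-d}{k-d}$ members of $H$. By averaging, every smaller set then also has at least a fraction $\delta$ of its $k$-supersets in $H$. For $U\subseteq V$, let $H[U]$ consist of the members of $H$ inside $U$. Its density is taken relative to $U$.

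**Differences.** Let $G$ be a multilinear polynomial, possibly with a constant term. Given $i$ disjoint pairs of points, define
$$G_i(T)=\sum_A G(A\cup T), \tag{1}$$
where $A$ runs over the $2^i$ sets consisting of one point from each pair, and $T$ avoids the pairs. A monomial that misses one of the pairs cancels in this sum. Hence $G_i$ has degree at most $\deg G-i$, and it is zero if $i>\deg G$.

We shall also use the fact that any two subsets of equal size of a given set are joined by a sequence of single exchanges.

## 3 MIN-E$k$-POLY$_d$ is hard at density $1-2^{1-d}$

The reduction forces a polynomial of degree $d$ to behave linearly on part of its domain.

**Lemma 1** *Let $d\ge2$, let $|U|\ge k+2$, and let $a_1,\dots,a_{d-1}$ be distinct points outside $U$. Suppose that $P$ vanishes on every $k$-subset of $U\cup\{a_1,\dots,a_{d-1}\}$ that contains some $a_h$. Then there are bits $t$ and $t_u$ such that $P(\tau)=t+\sum_{u\in\tau}t_u$ for all $k$-sets $\tau\subseteq U$.*

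**Proof:** Take distinct $u,u',v,v'\in U$ and a $(k-2)$-set $T\subseteq U$ avoiding them. Pair $u$ with $u'$, pair $v$ with $v'$, and pair $d-1$ points of $T$ with the $a_h$. The sum (1) for these $d+1$ pairs, taken at the rest of $T$, is zero. All terms containing some $a_h$ vanish, so
$$P(T+u+v)+P(T+u'+v)=P(T+u+v')+P(T+u'+v').$$
Thus $\Delta(u,u')=P(T'+u)+P(T'+u')$ does not depend on the choice of the $(k-1)$-set $T'\subseteq U\setminus\{u,u'\}$. Choosing $T'$ to avoid three given points shows that $\Delta(u,u')+\Delta(u',u'')=\Delta(u,u'')$. Hence $\Delta(u,u')=t_u+t_{u'}$ for suitable bits $t_u$. Now $P(\tau)+\sum_{u\in\tau}t_u$ is invariant under exchanges, and so it is constant. □

**Theorem 1** *Fix $2\le d<k$ and $0<\gamma\le1$. Let $I$ be an instance of MIN-E3-LIN2 in which no triple of variables is repeated. In polynomial time one can construct an integer $W$ and a $(1-2^{1-d}+n^{-\gamma})$-dense instance $I'$ of MIN-E$k$-POLY$_d$ such that*
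$$W\,\mathrm{opt}(I)\le\mathrm{opt}(I')<W(\mathrm{opt}(I)+1). \tag{2}$$
*Consequently such dense instances are NP-hard to approximate within $n^{\Omega(1)/\log\log n}$.*

**Proof:** Let $I$ have variables $y_1,\dots,y_N$ and $m\ge1$ equations. For an integer $R$, put
$$M=(N+km)R,\qquad n=2^{d-1}M,\qquad W=R^3(mR)^{k-3},\qquad r=k+\lceil n^{1-\gamma}\rceil .$$
The ratio $n/R$ does not depend on $R$. Choose the least $R$ with $R^\gamma>(k+2)(n/R)^k$. Then $n$ is polynomial in $N$, and
$$rn^{k-1}\le(k+2)n^{k-\gamma}<R^k\le W. \tag{3}$$
In particular $r<M$.

Let $V=\mathrm{GF}[2]^{d-1}\times\mathbb Z_M$. The two coordinates of a point $v$ are its *colour* $\chi(v)$ and its *index*. The colour and the index of a set are the sums over its points. Divide the points of colour 0 into *blocks* $B_1,\dots,B_N$ of size $R$ and *pools* $D_1,\dots,D_k$ of size $mR$. For each $h\le d-1$, choose a further pool $E_h$ of $mR$ points whose colour is the $h$-th unit vector.

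The instance $I'$ has three kinds of equations.

(a) $P(\tau)=0$ for every $\tau$ of nonzero colour.

(b) For each equation $y_i+y_j+y_l=b$ of $I$, the $W$ equations $P(\tau)=b$ in which $\tau$ has one point in each of $B_i,B_j,B_l,D_4,\dots,D_k$.

(c) $P(\tau)=0$ for every remaining $\tau$ with index in $\{0,\dots,r-1\}$.

*Density.* A $(k-1)$-set has $n-k+1$ extensions to a $k$-set, and at most $M-r$ of them lie outside $H$. By averaging, the fraction of the $k$-supersets of a $d$-set that lie outside $H$ is at most
$$\frac{M-r}{n-k+1}\le\frac{M-k}{n-k}-\frac{r-k}{n}\le2^{1-d}-n^{-\gamma}.$$

*Upper bound in (2).* Given an assignment $y$, let $P$ be the multilinear reduction of
$$\Big(\sum_i y_i\sum_{u\in B_i}X_u\Big)\prod_{h=1}^{d-1}\Big(1+\sum_{v\in V}\chi_h(v)X_v\Big).$$
It has degree at most $d$ and no constant term. It satisfies (a), and it violates exactly $W$ equations (b) for each equation violated by $y$. There are at most $rn^{k-1}<W$ equations (c).

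*Lower bound in (2).* Let $P$ be any polynomial. Choose points $u_i\in B_i$, $o_h\in D_h$ and $a_h\in E_h$ uniformly and independently. Put $O=\{o_1,\dots,o_k\}$ and
$$y_i=\sum_{h=1}^3P(O-o_h+u_i).$$
For an equation $e$ of $I$ on $y_i,y_j,y_l$, let $U_e=O\cup\{u_i,u_j,u_l,a_1,\dots,a_{d-1}\}$.

Suppose that $P$ violates no equation inside $U_e$. By (a), Lemma 1 applies to $O\cup\{u_i,u_j,u_l\}$. It gives $y_i=t+t_{u_i}+\sum_{h\ge4}t_{o_h}$, and likewise for $j$ and $l$. Therefore
$$y_i+y_j+y_l=P(\{u_i,u_j,u_l,o_4,\dots,o_k\}),$$
and $y$ satisfies $e$ by (b).

So the number of equations violated by $y$ is at most the number of pairs $(e,\tau)$ such that $\tau\subseteq U_e$ and $P$ violates the equation on $\tau$. Fix a $k$-set $\tau$ that has $p$ points in blocks. It can lie in $U_e$ only if $p\le3$, and then with probability at most
$$R^{-p}(mR)^{p-k}=m^{p-3}/W.$$
At most one $e$ is possible if $p=3$, and at most $m$ are possible otherwise. Thus $\sum_e\Pr[\tau\subseteq U_e]\le1/W$. Some choice of points therefore gives an assignment violating at most $\mathrm{val}(P)/W$ equations. This proves (2).

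For the last assertion, deleting contradictory pairs from an instance of MIN-E3-LIN2 lowers all values by the same amount, so excluding repeated triples does not make approximation easier. Satisfiable instances are recognized by Gaussian elimination. For the others, (2) preserves a gap up to a factor 2. The bound of [KST97], [DKRS03] therefore carries over. □

The polynomial hardness factor recently announced for Nearest Codeword (see the account in [G26]) transfers in the same way, giving $n^{\Omega(1)}$.

## 4 MIN-E$k$-POLY$_d$ has a PTAS above density $1-2^{1-d}$

Fix $\delta>\delta'>1-2^{1-d}$ and $0<\varepsilon\le1$, and let the instance be $\delta$-dense. We assume that $n$ is large in terms of all constants, since smaller instances can be solved exhaustively. The scheme returns the better of the outputs of two algorithms. Algorithm A handles the case $\mathrm{opt}\ge\alpha n^k$ and algorithm B the opposite case, for a constant $\alpha$ chosen in Section 5.

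### 4.1 Algorithm A

Algorithm A achieves a small additive error and needs no density assumption. It repeatedly trades unknowns on $j$-sets for unknowns on smaller sets over a larger alphabet. A *$j$-labelling* assigns a letter to every subset of $V$ of size at most $j$.

**Lemma 2** *Fix $0\le j\le k$, a finite alphabet $\Sigma$ and $\xi>0$. Suppose that for each $k$-set $\tau$ we are given a $\{0,1\}$-valued function $\varphi_\tau$ of the labels of the subsets of $\tau$. A $j$-labelling that minimizes $\sum_\tau\varphi_\tau$ to within $\xi n^k$ can be found in deterministic polynomial time.*

**Proof:** We use induction on $j$. For $j=0$ there is only one label to choose.

Let $j\ge1$. Split $V$ into $L=\lceil3/\xi\rceil$ classes, as equally as possible. Call a set *rainbow* if it has at most one point in each class. Its *type* is the set of classes that it meets. At most $\xi n^k/3$ of the $k$-sets are not rainbow, and we replace their functions by zero. The labels of non-rainbow $j$-sets are then irrelevant, and we fix them arbitrarily.

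We first show that some nearly optimal labelling has a special form. Start from an optimal labelling and process the types of $j$-sets in turn. A rainbow $k$-set contains at most one $j$-set of the current type. With all other labels fixed, the objective is therefore a constant plus one term for each $\sigma$ of this type. If $\sigma$ has label $z$, this term is
$$g_\sigma(z)=\sum_T\varphi_{\sigma\cup T}.$$
Here $T$ runs over all $(k-j)$-subsets of $V$, and the summand is zero if $T$ meets $\sigma$.

Draw $q=\lceil(6|\Sigma|/\xi)^2\rceil$ independent uniform sets $T$ for the current type. They give an unbiased estimate of each $g_\sigma(z)$, with standard deviation at most $n^{k-j}/\sqrt q$. Relabel every $\sigma$ of this type by the first letter with the smallest estimate. The expected loss at $\sigma$ is at most $2|\Sigma|n^{k-j}/\sqrt q$. Summing over all types, some choice of the samples loses at most $\xi n^k/3$.

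Given the samples, the new label of $\sigma$ is determined by the labels held at that moment by sets $\pi\cup T'$ of size at most $j$, where $\pi\subsetneq\sigma$ and $T'$ is contained in a sampled set. Give each set $\pi$ with $|\pi|<j$ an *extended label*. It lists the label of $\pi$ and, for every type and every such $T'$, the label of $\pi\cup T'$ just before that type is processed. The extended labels come from an alphabet of constant size.

The relabelling rule decodes any assignment of extended labels, consistent or not, into a $j$-labelling. The decoded label of a set depends only on the extended labels of its subsets. Composing the $\varphi_\tau$ with this decoding thus gives an instance of the lemma for $j-1$. We solve it to within $\xi n^k/3$ for each of the polynomially many choices of samples, and keep the best decoded labelling. The three errors add up to at most $\xi n^k$. □

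Algorithm A applies Lemma 2 with $j=d$ and error $\varepsilon\alpha n^k$, the labels being the coefficients of $P$. Its ratio is at most $1+\varepsilon$ whenever $\mathrm{opt}\ge\alpha n^k$.

### 4.2 Algorithm B

For $|\rho|\le d$, a *$\rho$-star* is a polynomial all of whose monomials contain $\rho$. Adding a $\rho$-star to $P$ changes only its values on supersets of $\rho$. Lemma 2, applied on $V\setminus\rho$ with parameters $d-|\rho|$ and $k-|\rho|$, therefore finds a $\rho$-star $G$ that minimizes $\mathrm{val}(P+G)$ to within $\xi n^{k-|\rho|}$.

Given a set $S$, we split a polynomial into *parts* indexed by the sets $\rho\subseteq V\setminus S$ with $|\rho|\le d$. The part $P_\rho$ consists of the monomials $\sigma$ of $P$ with $\sigma\setminus S=\rho$. The value $P(\tau)$ depends only on the parts with $\rho\subseteq\tau\setminus S$. Adding a $\rho$-star changes only parts indexed by supersets of $\rho$.

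The algorithm uses two constants $s$ and $\xi$, chosen in Section 5.

**Algorithm B**

1. For every $s$-set $S\subseteq V$ and every choice of the part $P_\emptyset$, do the following.

   1.1 Run through the sets $\rho\subseteq V\setminus S$ with $1\le|\rho|\le d$ in order of increasing size. Choose $P_\rho$ so that all equations with $\tau\setminus S=\rho$ hold. If this is impossible, put $P_\rho=0$.

   1.2 For every $\rho\subseteq V$ with $1\le|\rho|\le d$, find a $\rho$-star $G$ minimizing $\mathrm{val}(P+G)$ to within $\xi n^{k-|\rho|}$. If one of these stars has $\mathrm{val}(P+G)<\mathrm{val}(P)$, replace $P$ by $P+G$ and repeat 1.2.

2. Output the best polynomial obtained.

Each part has a bounded number of coefficients, and each run of stage 1.2 makes at most $n^k$ replacements. The running time is therefore polynomial.

## 5 Correctness of algorithm B for small optima

Write $|F|$ for the number of $k$-sets on which $F$ equals 1, and $|F|_H$ for the number of those that belong to $H$. We say that $F$ is *null on $U$* if it vanishes on all $k$-subsets of $U$. Let $P^*$ be an optimal polynomial.

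Lemmas 3–6 show that $H$ detects stars. Lemmas 7–9 show that a polynomial with small $|F|$ is a sum of almost disjoint stars. Lemma 10 shows that stage 1.1 comes close to $P^*$.

We use the following theorem of Wilson [W90] (see also [HR03]). *Let $0\le j\le l$ and $|U|\ge j+l$. Over any field, the multilinear polynomials of degree at most $j$, with constant terms allowed, define a space of functions of dimension $\binom{|U|}{j}$ on the $l$-subsets of $U$.*

**Lemma 3** *Let $\rho\subseteq U\subseteq V$ with $|\rho|\le d$ and $|U\setminus\rho|\ge2k$. Let $Q$ be a $\rho$-star in the variables of $U$ that is null on $U$. Then there is a $\rho$-star, null on $V$, whose monomials inside $U$ are exactly those of $Q$.*

**Proof:** Let $\mathcal N(j,l,U')$ be the space of multilinear polynomials of degree at most $j$ in the variables of $U'$, with constant terms allowed, that vanish on all $l$-subsets of $U'$. In the range of Wilson's theorem its dimension is $\sum_{i<j}\binom{|U'|}{i}$. In particular it is zero for $j=0$.

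For $j\ge1$ and $v\notin U'$, setting $X_v=0$ maps $\mathcal N(j,l,U'+v)$ to $\mathcal N(j,l,U')$, with kernel $X_v\,\mathcal N(j-1,l-1,U')$. Comparing dimensions by Pascal's rule shows that this map is onto.

Now write $Q=X_\rho G$ with $G\in\mathcal N(d-|\rho|,k-|\rho|,U\setminus\rho)$, and add the points of $V\setminus U$ one at a time. The constant term of $G$ is never changed, so the case $\rho=\emptyset$ is covered too. □

The next lemma is the only place in the analysis where the value of the threshold matters.

**Lemma 4** *There is a constant $s_0$ with the following property. If $|U|\ge s_0$, $H[U]$ is $\delta'$-dense and $\rho\ne\emptyset$, then every $\rho$-star $F$ that vanishes on $H[U]$ is null on $U$.*

**Proof:** Suppose that $F$ is not null on $U$. Then $\rho\subseteq U$. Pick $u\in\rho$ and write $F=X_uG$, where $\deg G\le d-1$.

Take the largest $i\le d$ for which there are $i$ disjoint pairs in $U-u$ such that $G_i$, defined by (1), is nonzero on some $(k-1-i)$-subset of the remaining points of $U-u$. The value $i=0$ qualifies and $i=d$ does not, so $0\le i\le d-1$. By maximality $G_i$ is invariant under exchanges, and so it equals 1 on all these subsets $T$.

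For each such $T$, the polynomial $F$ equals 1 on one of the $2^i$ sets $\{u\}\cup A\cup T$, and that set is not in $H$. Each $\{u\}\cup A$ has at most $d$ points, so density gives
$$\binom{|U|-2i-1}{k-i-1}\le2^{d-1}(1-\delta')\binom{|U|-i-1}{k-i-1}.$$
Since $2^{d-1}(1-\delta')<1$, this fails for large $|U|$. □

We also need a density sampler, in the spirit of Lemma 1 of [BFK02].

**Lemma 5** *For every $\zeta>0$ there is $s_1$ such that the following holds for each fixed $s\ge s_1$ and all large $n$. Let $|A|\le k$ and let $S$ be a uniform $s$-subset of $V$. With probability at least $1-\zeta$, the set $S$ avoids $A$ and $H[A\cup S]$ is $\delta'$-dense.*

**Proof:** Draw $s$ points independently. With probability $1-o(1)$ they are distinct and avoid $A$, so it suffices to argue in this model.

Select $d$ of the $|A|+s$ positions, and condition on their points forming a given $d$-set $\sigma$. At least $s-d$ draws remain. The fraction of their $(k-d)$-subsets that complete $\sigma$ to a member of $H$ is a U-statistic with mean at least $\delta-o(1)$. Put $g=(\delta-\delta')/3$. By Hoeffding's inequality for U-statistics [H63], it falls more than $g$ below its mean with probability at most
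$$\exp\big(-2g^2\lfloor(s-d)/(k-d)\rfloor\big).$$
These subsets account for all but a fraction $O(1/s)$ of the $k$-supersets of $\sigma$ in $A\cup S$. A union bound over the at most $(s+k)^d$ selections finishes the proof. □

**Lemma 6** *There is a constant $c\in(0,1)$ such that $|F|_H\ge c|F|$ for every $\rho$-star $F$ with $\rho\ne\emptyset$.*

**Proof:** Take $s'\ge s_0$ large enough for Lemma 5 with $\zeta=1/2$. Let $F(\tau)=1$. For at least half of the $(s'+k)$-sets $U\supseteq\tau$, the family $H[U]$ is $\delta'$-dense. By Lemma 4, each such $U$ contains a member of $H$ on which $F$ equals 1.

All $k$-sets lie in the same number of sets $U$, and each $U$ has $\binom{s'+k}{k}$ subsets of size $k$. Double counting gives $|F|/2\le\binom{s'+k}{k}|F|_H$. □

Define the *weight* of a family $\mathcal Z$ of sets by $w(\mathcal Z)=\sum_{\sigma\in\mathcal Z}n^{k-|\sigma|}$.

**Lemma 7** *Every polynomial $F$ agrees on all $k$-sets with a polynomial whose family $\mathcal Z$ of monomials satisfies $w(\mathcal Z)\le C|F|$, where $C=(d+1)(32k)^k$.*

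**Proof:** Let $S$ be a uniform $2k$-subset of $V$. Call a set $\rho\subseteq V\setminus S$ with $|\rho|\le d$ *clean* if $F$ is null on $S\cup\rho$. Subsets of clean sets are clean.

We remove the parts indexed by clean sets, in order of increasing size. When $\rho$ is reached, the parts indexed by its proper subsets are zero, so $F_\rho$ is null on $S\cup\rho$. Add the extension of $F_\rho$ given by Lemma 3. This removes the part, preserves all values on $k$-sets, and leaves the earlier parts zero.

A uniform $(2k+i)$-set, with $i\le d$, contains a $k$-set on which $F$ equals 1 with probability at most $8^k|F|/\binom nk$. The expected number of unclean $i$-sets is at most $n^i$ times this. The part indexed by each of them has weight at most $4^kn^{k-i}$. Since $\binom nk\ge(n/k)^k$, the expected weight that remains is at most $C|F|$. □

**Lemma 8** *For every $\beta\in(0,1]$ there are $\theta,K>0$ with the following property. Let $\mathcal Z$ be a family of nonempty sets of size at most $d$, with $w(\mathcal Z)\le\theta n^k$. Then there is a family $\mathcal R$ of nonempty sets of size at most $d$ such that*

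*(i) every member of $\mathcal Z$ contains a member of $\mathcal R$;*

*(ii) $w(\mathcal R)\le Kw(\mathcal Z)$;*

*(iii) $\sum_\tau\mu_\tau(\mu_\tau-1)\le\beta w(\mathcal Z)$, where $\mu_\tau$ counts the members of $\mathcal R$ inside the $k$-set $\tau$.*

**Proof:** Put $K_d=1$. For $i=d-1,\dots,0$, put
$$\lambda_i=\frac{\beta}{2^dK_{i+1}},\qquad K_i=\frac{K_{i+1}}{\lambda_i}.$$
Let $K=K_1$ and $\theta=\lambda_0/K_1$.

Start with $\mathcal R=\mathcal Z$ and perform rounds $i=d-1,\dots,1$. In round $i$, as long as some $i$-set $\pi$ has proper supersets in $\mathcal R$ of total weight above $\lambda_in^{k-i}$, delete these supersets and insert $\pi$. After the last round, discard the members that are not minimal under inclusion.

Property (i) is preserved throughout. An insertion adds at most $1/\lambda_i$ times the weight deleted, and inserted sets are not deleted in the same round. So the weight after round $i$ is at most $K_iw(\mathcal Z)$, which gives (ii).

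No set of size greater than $i$ is inserted in round $i$ or later. The final family therefore has two properties for each $0\le i<d$.

- Its members of size greater than $i$ have weight at most $K_{i+1}w(\mathcal Z)$.
- Its members properly containing a given $i$-set have weight at most $\lambda_in^{k-i}$. For $i=0$ this follows from (ii) and the choice of $\theta$.

Two distinct members $\rho,\rho'$ meet in a proper subset $\pi$ of both. The number of $k$-sets containing both is at most $n^{k-|\rho|}n^{k-|\rho'|}/n^{k-|\pi|}$. Summing over $\rho'$, then over $\pi\subsetneq\rho$, and then over $\rho$, we obtain
$$\sum_\tau\mu_\tau(\mu_\tau-1)\le\sum_{i<d}\binom di\lambda_iK_{i+1}w(\mathcal Z)\le\beta w(\mathcal Z).\qquad\square$$

**Lemma 9** *For every $\beta\in(0,c/2]$ there are $\theta,K>0$ with the following property. If $|F|\le\theta n^k$, then there are a family $\mathcal R$ of nonempty sets with $w(\mathcal R)\le K|F|$, and $\rho$-stars $G^\rho$ for $\rho\in\mathcal R$, such that for every $P$*
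$$\mathrm{val}(P+F)-\mathrm{val}(P)\ge\sum_{\rho\in\mathcal R}\big(\mathrm{val}(P+G^\rho)-\mathrm{val}(P)\big)-\beta|F|. \tag{4}$$
*Moreover,*
$$|F|_H\ge\frac c2|F|. \tag{5}$$

**Proof:** Apply Lemma 7, and then Lemma 8 with $\beta/C$, rescaling $\theta$ and $K$ by the factor $C$. Assign each monomial of $\mathcal Z$ to one member of $\mathcal R$ that it contains. Let $G^\rho$ be the sum of the monomials assigned to $\rho$.

Let $j_\tau\le\mu_\tau$ be the number of $\rho$ with $G^\rho(\tau)=1$. Then $F(\tau)$ is the parity of $j_\tau$. Hence, as integers,
$$0\le j_\tau-F(\tau)\le\mu_\tau(\mu_\tau-1),$$
and these differences sum to at most $\beta|F|$. Flipping the value of $P$ at one set changes $\mathrm{val}$ by at most 1, which gives (4). By Lemma 6,
$$|F|_H\ge\sum_\rho|G^\rho|_H-\beta|F|\ge c\sum_\rho|G^\rho|-\beta|F|\ge(c-\beta)|F|.\qquad\square$$

**Lemma 10** *Let $\zeta>0$ and $s\ge\max\{2k,s_0,s_1(\zeta)\}$. Some polynomial $P$ built in stage 1.1 satisfies*
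$$|P+P^*|\le2^k\zeta n^k+\binom{s+k}{k}\mathrm{opt}.$$

**Proof:** For each $S$, consider the run with $P_\emptyset=P^*_\emptyset$. Call a $k$-set $\tau$ *good* if

- $\tau$ avoids $S$, and $H[S\cup\rho]$ is $\delta'$-dense for every $\rho\subseteq\tau$;
- $P^*$ satisfies all equations inside $S\cup\tau$.

Choose $S$ and $\tau$ uniformly and independently. By Lemma 5 the first condition fails with probability at most $2^k\zeta$. Given that $S$ and $\tau$ are disjoint, their union is a uniform $(s+k)$-set, so the second condition fails with probability at most $\binom{s+k}{k}\mathrm{opt}/\binom nk$. It therefore suffices to prove that $P(\tau)=P^*(\tau)$ for good $\tau$.

Run through the nonempty sets $\rho\subseteq\tau$ with $|\rho|\le d$ in order of increasing size. We maintain a polynomial $Q$ that agrees with $P^*$ on all $k$-sets and has the same parts as $P$ at $\emptyset$ and at the sets already treated. Initially $Q=P^*$.

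When $\rho$ is reached, $Q_\rho$ is a valid choice in stage 1.1. So both $P$ and $Q$ satisfy all equations on sets $\tau'$ with $\tau'\setminus S=\rho$. Their parts at proper subsets of $\rho$ agree, so the $\rho$-star $P_\rho+Q_\rho$ vanishes on the members of $H[S\cup\rho]$ that contain $\rho$. It vanishes on the other members because it is a $\rho$-star. By Lemma 4 it is null on $S\cup\rho$. Add to $Q$ its extension from Lemma 3. This makes $Q_\rho=P_\rho$ without disturbing the earlier parts.

At the end, $P(\tau)=Q(\tau)=P^*(\tau)$. □

**Theorem 2** *Fix $1\le d<k$ and $\delta>1-2^{1-d}$. The $\delta$-dense instances of MIN-E$k$-POLY$_d$ have a deterministic PTAS.*

**Proof:** Take $\theta$ and $K$ from Lemma 9 with $\beta=c\varepsilon/12$. Put $\xi=\beta/K$ and $\zeta=c\theta/2^{k+3}$. Choose $s$ as in Lemma 10, and let
$$\alpha=\frac{c\theta}{8\left(\binom{s+k}{k}+2\right)}.$$
Algorithm A covers the case $\mathrm{opt}\ge\alpha n^k$, so assume that $\mathrm{opt}<\alpha n^k$. By Lemma 10, some run of stage 1.2 starts from a polynomial $P^0$ with
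$$|P^0+P^*|+2\,\mathrm{opt}\le c\theta n^k/4.$$
We have $\mathrm{val}(P^0)\le\mathrm{opt}+|P^0+P^*|$, and the value only decreases. Hence $\mathrm{val}(P)+\mathrm{opt}\le c\theta n^k/4$ throughout this run.

Write $F=P+P^*$. We claim that $|F|\le\theta n^k/2$ throughout the run. This holds at the start. A replacement changes at most $n^{k-1}$ values, so after it we still have $|F|\le\theta n^k$, and (5) applies. On each member of $H$ where $F$ equals 1, one of $P$ and $P^*$ violates an equation. Thus
$$|F|\le\frac2c|F|_H\le\frac2c\big(\mathrm{val}(P)+\mathrm{opt}\big)\le\frac{\theta n^k}{2}, \tag{6}$$
which proves the claim.

When the run stops, every $\rho$-star $G$ with $\rho\neq\emptyset$ satisfies $\mathrm{val}(P+G)-\mathrm{val}(P)\ge-\xi n^{k-|\rho|}$. Since $P+F=P^*$, inequalities (4) and (6) give
$$\mathrm{val}(P)-\mathrm{opt}\le\xi w(\mathcal R)+\beta|F|\le2\beta|F|\le\frac\varepsilon3\big(\mathrm{val}(P)+\mathrm{opt}\big).$$
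As $\varepsilon\le1$, it follows that $\mathrm{val}(P)\le(1+\varepsilon)\mathrm{opt}$. □

## 6 Extension to nearest coboundaries

Let MIN-COB$_d$ be the problem obtained by taking $k=d+1$ and allowing only monomials of degree exactly $d$. Its equations read $\sum_{v\in\tau}x_{\tau-v}=b$, and density is defined as before. In this section all polynomials and stars are homogeneous of degree $d$. For every $(d+2)$-set $U$ they satisfy
$$\sum_{v\in U}P(U-v)=0, \tag{7}$$
because each coefficient that appears is counted twice.

The algorithmic part below uses the standard cone argument (see [MW09]). Related degree conditions for the vanishing of cohomology appear in [L20]. The lower bound starts from MIN-UNCUT, in which the equations are $y_i+y_j=1$ for the edges $ij$ of a simple graph.

**Theorem 3** *(i) For fixed $d\ge1$ and $\delta>1-1/d$, the $\delta$-dense instances of MIN-COB$_d$ have a deterministic PTAS.*

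*(ii) For fixed $d\ge2$ and $0<\gamma\le1$, there is a polynomial time reduction satisfying (2) from MIN-UNCUT to $(1-1/d+n^{-\gamma})$-dense instances of MIN-COB$_d$. These instances have no PTAS unless P = NP.*

**Proof:** (i) Fix $\delta>\delta'>1-1/d$. Apart from Lemmas 3 and 4, Sections 4 and 5 use only that the allowed polynomials are spanned by a set of monomials of degrees between 1 and $d$. So it suffices to prove these two lemmas again.

For Lemma 3, write $Q=X_\rho G$, where $G$ is homogeneous of degree $j=d-|\rho|$ with coefficients $g_\sigma$. It vanishes on all $(j+1)$-subsets of $U\setminus\rho$. If $j=0$, then $G=0$. Otherwise fix $p\in U\setminus\rho$. For a $(j-1)$-set $\pi$, put $h_\pi=g_{\pi+p}$ if $\pi\subseteq(U\setminus\rho)-p$, and $h_\pi=0$ otherwise. Then
$$g_\sigma=\sum_{v\in\sigma}h_{\sigma-v}$$
for all $j$-sets $\sigma\subseteq U\setminus\rho$. This is immediate if $p\in\sigma$, and otherwise it is the equation $G(\sigma+p)=0$. The same formula defines coefficients on all $j$-subsets of $V\setminus\rho$. The resulting polynomial vanishes on all $(j+1)$-sets, since each $h_\pi$ is counted twice.

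For Lemma 4, let $u\in\rho$, and let $\tau\subseteq U$ be a $(d+1)$-set containing $u$. Each of the $d$ sets $\tau-p$ with $p\ne u$ has at most $(1-\delta')(|U|-d)$ extensions in $U$ that are not in $H$. Since $d(1-\delta')<1$, for large $|U|$ there is a point $a\in U\setminus\tau$ such that $\tau-p+a\in H$ for all $p\in\tau-u$. The star $F$ vanishes on these sets, and also on $\tau-u+a$, which omits $u$. Applying (7) to $\tau+a$ gives $F(\tau)=0$.

(ii) Let the graph have $N$ vertices and $m\ge1$ edges. Put
$$M=(N+m)R,\qquad n=dM,\qquad W=R^2(mR)^{d-1}.$$
Choose $r$ and $R$ as in Theorem 1, so that (3) holds. Let $V$ consist of $d$ classes $C_1,\dots,C_d$, each indexed by $\mathbb Z_M$. Choose a pool $D_h\subseteq C_h$ of size $mR$ in each class, and divide $C_1\setminus D_1$ into blocks $B_1,\dots,B_N$ of size $R$. Call a $(d+1)$-set *critical* if it has two points in $C_1$ and one in every other class. The equations are as follows.

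(a) $P(\tau)=0$ for every $\tau$ that is not critical.

(b) For each edge $ij$, the $W$ equations $P(\tau)=1$ in which $\tau$ has one point in each of $B_i,B_j,D_2,\dots,D_d$.

(c) $P(\tau)=0$ for every remaining $\tau$ with index in $\{0,\dots,r-1\}$.

The points that complete a given $d$-set to a critical set all lie in one class. So at most $M-r$ of its extensions are outside $H$, which gives the stated density as before. For the same reason there are at most $rn^{k-1}<W$ equations (c).

Given an assignment $y$, take
$$P=\Big(\sum_iy_i\sum_{u\in B_i}X_u\Big)\prod_{h=2}^d\sum_{v\in C_h}X_v.$$
If $P(\tau)=1$, then $\tau$ meets $C_1$ and has an odd number of points in every other class, so it is critical. Thus $P$ satisfies (a). It equals $y_i+y_j$ on the sets (b) of the edge $ij$. This proves the upper bound in (2).

Conversely, given $P$, choose $u_i\in B_i$ and $o_h\in D_h$ uniformly and independently. Put $O=\{o_1,\dots,o_d\}$ and $y_i=P(O+u_i)$. For an edge $e=ij$, let $U_e=O+u_i+u_j$. If $P$ violates no equation inside $U_e$, then (7) gives
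$$y_i+y_j=P(U_e-o_1)=1.$$
A $(d+1)$-set with $p\le2$ points in blocks lies in $U_e$ with probability at most $m^{p-2}/W$, and only one edge is possible if $p=2$. As in Theorem 1, some choice of points violates at most $\mathrm{val}(P)/W$ edges. This proves (2).

Instances of MIN-UNCUT with bounded optimum can be solved exactly, so by (2) a PTAS for the dense instances would approximate the optimum of MIN-UNCUT within any fixed ratio above 1. That optimum is at most the size of a maximum cut, so the same would follow for MAX-CUT, which is NP-hard by [H01]. □

A recent preprint [O26] announces that MIN-UNCUT is NP-hard to approximate within every constant factor. By (2), that bound also transfers to the instances of Theorem 3(ii).
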